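# A Short Proof of Objective & Duality Gap Convergence for Non-Convex Strongly-Concave Min-Max Problems with PL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the proximal stage-wise stochastic method (PES) of Guo, Yan, Yuan and Yang for smooth non-convex strongly-concave min-max problems under a Polyak-Łojasiewicz (PL) condition. The existing proof of its $\widetilde O(1/\epsilon)$ complexity combines four quoted lemmas with a comparison of the gradients of the primal objective and its regularization. We give a short, self-contained proof with the same Lyapunov function, schedule, number of stages and complexity. It rests on two observations: (i) testing the guarantee of a stage at one point already gives a descent inequality, and (ii) under the PL condition, the regularized duality gap dominates the objective gap. The step size bound must refer to the smoothness of the regularized problem, and we show by example that this correction is necessary. The argument also gives duality gap convergence and a sharper rate that does not involve the smoothness constant of the primal objective.

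## 1 Introduction

Many learning tasks, including AUC maximization and distributionally robust optimization, lead to the **non-convex strongly-concave (NCSC)** problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y} f(x,y),$$

in which $\mathcal Y\subseteq\mathbb R^{d'}$ is non-empty, closed and convex, and only stochastic gradients of $f$ are available. Guo et al. (2023) proved that if $P(x)=\max_{y\in\mathcal Y}f(x,y)$ satisfies a PL condition, then PES with optimistic gradient descent ascent (OGDA) updates reaches accuracy $\epsilon$ in $\widetilde O(1/\epsilon)$ oracle calls.

Each stage of PES works on a regularized problem centered at the previous output. The difficulty is that the center moves, so progress on one problem has to be transferred to the next. The known proof first bounds the duality gap of the old problem at the output, and then converts this bound into the quantities of interest. *We never estimate that intermediate gap.* Our contributions are as follows.

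- **Analysis.** We prove the main theorem of Guo et al. (2023, Section 5.1) from three short lemmas, using only textbook facts about convexity and projections. Appendices A and B contain the whole proof. Table 1 compares it with the original.
- **Step size.** The published statement bounds the step size by the smoothness of $f$, although OGDA runs on the regularized function. We keep the numerical constant and use the smoothness of the regularized function, which is at most three times larger. Without this correction the statement is false (Appendix D).
- **Improvements.** One further lemma gives duality gap convergence and removes the smoothness constant of $P$ from the complexity.

**Table 1:** Ingredients of the two proofs.

| Task | Guo et al. (2023) | This paper |
|---|---|---|
| Analyzing one stage | Lemmas of Nemirovski (2004) and Juditsky et al. (2011), and an auxiliary projected sequence | Projection and Young inequalities (Lemma 4) |
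| Moving the center | Two lemmas of Yan et al. (2020) relating three duality gaps | One test point (Lemma 5) |
| Using the PL condition | Comparing $\nabla P$ with the regularized gradient, then bounding the latter by a gap | One gradient step (Lemma 6) |

## 2 Related Work

### 2.1 Non-Convex Min-Max Optimization

Rafique et al. (2018) applied the inexact proximal point method to weakly-convex concave problems. Yan et al. (2020) showed that both variables can be restarted from their averages, by telescoping the primal value together with the regularized duality gap. Zhang et al. (2022) use the same gap with an accelerated inner solver. In the convex setting, Fercoq (2023) analyzes restarts through a related smoothed gap.

Several of our tools are borrowed. The inner update is due to Popov (1980), and our treatment of it follows Gidel et al. (2019) and Hsieh et al. (2019). Splitting the noise at the initial point, instead of introducing an auxiliary sequence, is a known Euclidean device (see, e.g., Beznosikov et al., 2023). Testing a proximal inequality at a convex combination is classical in minimization (e.g., Nesterov, 2013). Our contribution is to use such a test point to move the center of the duality gap.

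### 2.2 PL Games

Liu et al. (2020) used a PL condition on $P$ for deep AUC maximization. Guo et al. (2023) treated general NCSC problems, and the algorithm, Lyapunov function and main theorem below are theirs. The federated extension of Yuan et al. (2021) also builds on the gap analysis of Yan et al. (2020). We know of no simpler proof of the theorem in the literature. Other algorithms have been analyzed under PL conditions in both variables (Yang et al., 2020; Chen et al., 2022; Tyurin et al., 2026).

Lemma 6 applies the usual gradient step argument of Polyak (1963) and Karimi et al. (2016). Lemma 7 is a form of the known linear convergence of proximal steps under a PL condition (see Chen et al., 2022; Liao et al., 2024).

## 3 Preliminaries

Norms are Euclidean. Write $z=(x,y)\in\mathcal Z=\mathbb R^d\times\mathcal Y$ and $F(z)=(\nabla_xf(x,y),-\nabla_yf(x,y))$, and let $\Pi$ be the projection onto $\mathcal Z$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. It is $\mu$-PL if $\|\nabla h(x)\|^2\ge2\mu(h(x)-\inf h)$ for all $x$. The duality gap is $\mathrm{Gap}(x,y)=P(x)-\inf_uf(u,y)$. The notation $\widetilde O$ hides logarithmic factors.

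We work under the assumptions of Guo et al. (2023).

**Assumption 1.** (i) $F$ is $\ell$-Lipschitz on $\mathcal Z$. (ii) Each $f(x,\cdot)$ is $\mu_y$-strongly concave. (iii) $P$ has an $L$-Lipschitz gradient and a minimizer $x_*$.

**Assumption 2.** The oracle $\mathcal G(z;\xi)$ is an unbiased estimate of $F(z)$, and its $x$-block and $y$-block each have variance at most $\sigma^2$.

**Assumption 3.** Each $f(\cdot,y)$ is $\rho$-weakly convex, where $0<\rho\le\ell$.

**Assumption 4.** $P$ is $\mu$-PL.

**Remark.** As usual, $0<\mu\le L$. The upper bound is automatic unless $P$ is constant.

Set $m=\min\{\rho,\mu_y\}$ and $\hat L=L+2\rho$. Let $\hat\ell$ be the Lipschitz constant of $z\mapsto F(z)+(2\rho x,0)$, so that $\rho\le\hat\ell\le\ell+2\rho\le3\ell$. Our analysis uses the function

$$G(x,y)=\max_{u\in\mathbb R^d}\left\{P(x)-f(u,y)-\rho\|u-x\|^2\right\}.\tag{1}$$

The maximum is attained because the expression is strongly concave in $u$. Taking $u=x$ shows $G\ge0$, and dropping the quadratic term shows $G\le\mathrm{Gap}$.

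## 4 Algorithm and Objective Gap Convergence

Stage $k$ of PES runs OGDA on

$$f_k(x,y)=f(x,y)+\tfrac\gamma2\|x-x_0^k\|^2,\qquad\gamma=2\rho.$$

This function is convex-concave, and its operator $F_k(z)=F(z)+(\gamma(x-x_0^k),0)$ is $\hat\ell$-Lipschitz. Its duality gap $\mathrm{Gap}_k$ satisfies $\mathrm{Gap}_k(x_0^k,y_0^k)=G(x_0^k,y_0^k)$.

> **Algorithm 1: PES-OGDA** (Guo et al., 2023)
>
> Given $(\bar x_0,\bar y_0)\in\mathcal Z$, do the following for $k=1,\dots,K$.
>
> 1. Set $z_0=\tilde z_0=(x_0^k,y_0^k)=(\bar x_{k-1},\bar y_{k-1})$.
> 2. For $t=1,\dots,T_k$, set
> $$z_t=\Pi(\tilde z_{t-1}-\eta_kg_{t-1}),\qquad\tilde z_t=\Pi(\tilde z_{t-1}-\eta_kg_t),$$
> where $g_t=\mathcal G(z_t;\xi_t)+(\gamma(x_t-x_0^k),0)$ and $\xi_0,\xi_1,\dots$ are fresh independent samples.
> 3. Set $(\bar x_k,\bar y_k)=\frac1{T_k}\sum_{t=1}^{T_k}z_t$.

### 4.1 Basic Results

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $c=4\rho+\frac{248}{53}\hat L$, $q=\frac{2\mu}{c+2\mu}$, $\epsilon_0=\mathrm{Gap}(\bar x_0,\bar y_0)$ and*

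$$\Delta_k=P(x_0^k)-P(x_*)+\frac{8\hat L}{53c}\mathrm{Gap}_k(x_0^k,y_0^k).$$

*Run Algorithm 1 with*

$$0<\eta_0\le\frac1{2\sqrt2\,\hat\ell},\qquad\eta_k=\eta_0e^{-q(k-1)},\qquad T_k=\left\lceil\frac{212}{\eta_0m}e^{q(k-1)}\right\rceil.$$

*Then for every $K\ge1$,*

$$\mathbb E[\Delta_{K+1}]\le e^{-qK}\left(2\epsilon_0+14K\eta_0\sigma^2\right).\tag{2}$$

*In particular, $\mathbb E[\Delta_{K+1}]\le\epsilon$ after*

$$K=\left\lceil\frac1q\max\left\{\log\frac{4\epsilon_0}\epsilon,\ \log\frac{208\eta_0\hat LK\sigma^2}{(c+2\mu)\epsilon}\right\}\right\rceil\tag{3}$$

*stages. With $\eta_0=\frac1{2\sqrt2\,\hat\ell}$, or any admissible $\eta_0=\Omega(1/\ell)$, the number of oracle calls is*

$$\widetilde O\left(\max\left\{\frac{\ell(L+\rho)\epsilon_0}{\mu\min\{\rho,\mu_y\}\epsilon},\ \frac{(L+\rho)^2\sigma^2}{\mu^2\min\{\rho,\mu_y\}\epsilon}\right\}\right).$$

**Remark.** We take $\epsilon<4\epsilon_0$, since otherwise the initial point is already accurate enough. The right side of (3) is then positive, non-decreasing and logarithmic in $K$, so (3) has a solution. The proof uses $\epsilon_0$ only through $\Delta_1\le2\epsilon_0$. It may therefore be replaced by $\Delta_1/2$, which is finite even when the initial duality gap is not.

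**Remark.** Guo et al. (2023) print $\ell$ in place of $\hat\ell$ in the step size bound. Their one-stage lemma, applied to $f_k$, covers $\eta_0\le1/(4\sqrt3\,\hat\ell)$, and Theorem 1 includes that range.

We outline the proof, writing $\delta_k=P(x_0^k)-P(x_*)$ and $G_k=G(x_0^k,y_0^k)$. One stage guarantees

$$f_k(\bar x_k,y)-f_k(x,\bar y_k)\le\frac{\|z-z_0\|^2}{\eta_kT_k}+N_k\quad\text{for all }z\in\mathcal Z,$$

where $\mathbb E[N_k]\le9\eta_k\sigma^2$. Choose $y$ as the best response to $\bar x_k$. Choose $x$ one third of the way from $x_0^k$ to the point attaining the *next* gap $G_{k+1}$ in (1). This gives

$$\delta_{k+1}+\tfrac12G_{k+1}\le\delta_k+\tfrac1{45}G_k+\tfrac{23}{15}N_k.$$

The gap has a larger coefficient on the left than on the right. Since the PL condition gives $G_{k+1}\ge(\mu/\hat L)\delta_{k+1}$, the surplus makes $\Delta_k$ contract.

### 4.2 Improved Rates without Dependence on $L$

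The algorithm also tolerates a schedule that does not involve $L$.

**Theorem 2.** *In the setting of Theorem 1, take $q=\frac\mu{10(\mu+\rho)}$ instead. Then (2) still holds. With $\eta_0=\Omega(1/\ell)$, the number of oracle calls needed for $\mathbb E[\Delta_{K+1}]\le\epsilon$ is*

$$\widetilde O\left(\max\left\{\frac{\ell(\mu+\rho)\epsilon_0}{\mu\min\{\rho,\mu_y\}\epsilon},\ \frac{(\mu+\rho)^2\sigma^2}{\mu^2\min\{\rho,\mu_y\}\epsilon}\right\}\right).$$

**Remark.** Suppose $\mu,\mu_y\le\ell$. In the worst case $\rho=\ell$ and $L=\ell+\ell^2/\mu_y$, the noise term improves from $\ell^4\sigma^2/(\mu^2\mu_y^3\epsilon)$ to $\ell^2\sigma^2/(\mu^2\mu_y\epsilon)$. The case $\rho=\mu/8$ recovers the complexity for almost convex problems, which Guo et al. (2023, Section 5.2) obtain by a separate analysis.

## 5 Duality Gap Convergence

To control the duality gap of $f$ itself, we add the same hypothesis as Guo et al. (2023, Section 6) and recover their bound.

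**Assumption 5.** Each $f(\cdot,y)$ is $\mu_x$-PL.

**Corollary 3.** *In the setting of Theorem 1 or 2, suppose Assumption 5 also holds. Then*

$$\mathrm{Gap}(\bar x_K,\bar y_K)\le45\left(3+4\rho/\mu_x\right)\Delta_{K+1}.$$

*Hence $\mathbb E[\mathrm{Gap}(\bar x_K,\bar y_K)]\le\epsilon$ is reached with the complexity of that theorem multiplied by $1+\rho/\mu_x$.*

## 6 Conclusion

We have derived the convergence of PES-OGDA from one test point and one gradient step. Both steps are deterministic, and they use the inner solver only through inequality (4) below. They therefore apply to any solver with a guarantee of that form.

## Appendix A. One Stage Analysis of PES-OGDA

Fix a stage $k$. Write $\eta,T$ for its parameters, $z_0=(x_0,y_0)$ for its input and $(\bar x,\bar y)$ for its output. Sums in this appendix run over $t=1,\dots,T$.

**Lemma 4.** *If $\eta\hat\ell\le1/\sqrt8$, there is a random variable $N$ with $\mathbb E[N]\le9\eta\sigma^2$ such that*

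$$f_k(\bar x,y)-f_k(x,\bar y)\le\frac{\|z-z_0\|^2}{\eta T}+N\qquad\text{for all }z=(x,y)\in\mathcal Z.\tag{4}$$

**Proof.** Let $e_t=g_t-F_k(z_t)$, $b_t=\|z_t-\tilde z_{t-1}\|$ and $d_t=\eta\|g_t-g_{t-1}\|$, with $d_0=0$. The optimality conditions of the two projections, followed by Young's inequality, give

$$\begin{aligned}
2\eta\langle g_t,\tilde z_t-z\rangle&\le\|\tilde z_{t-1}-z\|^2-\|\tilde z_t-z\|^2-\|\tilde z_t-\tilde z_{t-1}\|^2,\\
2\eta\langle g_{t-1},z_t-\tilde z_t\rangle&\le\|\tilde z_t-\tilde z_{t-1}\|^2-\|z_t-\tilde z_t\|^2-b_t^2,\\
2\eta\langle g_t-g_{t-1},z_t-\tilde z_t\rangle&\le\|z_t-\tilde z_t\|^2+d_t^2.
\end{aligned}$$

Their sum is

$$2\eta\langle g_t,z_t-z\rangle\le\|\tilde z_{t-1}-z\|^2-\|\tilde z_t-z\|^2+d_t^2-b_t^2.$$

Since $\Pi$ is non-expansive, $\|\tilde z_{t-1}-z_{t-1}\|\le d_{t-1}$. Hence $d_t\le(b_t+d_{t-1})/\sqrt8+\eta\|e_t-e_{t-1}\|$, and squaring gives $2d_t^2\le b_t^2+d_{t-1}^2+4\eta^2\|e_t-e_{t-1}\|^2$. Thus $\sum(d_t^2-b_t^2)\le4\eta^2\sum\|e_t-e_{t-1}\|^2$, and

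$$\sum\langle g_t,z_t-z\rangle\le\frac{\|z-z_0\|^2}{2\eta}+2\eta\sum\|e_t-e_{t-1}\|^2.$$

Splitting $z-z_t$ at $z_0$ and using Young's inequality, we also have

$$\sum\langle e_t,z-z_t\rangle\le\frac{\|z-z_0\|^2}{2\eta}+\frac\eta2\Big\|\sum e_t\Big\|^2+\sum\langle e_t,z_0-z_t\rangle.$$

Because $f_k$ is convex-concave, the left side of (4) is at most $\frac1T\sum\langle g_t-e_t,z_t-z\rangle$. Adding the last two displays therefore proves (4) with

$$N=\frac1T\left(2\eta\sum\|e_t-e_{t-1}\|^2+\frac\eta2\Big\|\sum e_t\Big\|^2+\sum\langle e_t,z_0-z_t\rangle\right).$$

The $e_t$ are martingale differences with $\mathbb E\|e_t\|^2\le2\sigma^2$. The iterates are square integrable because $F$ and $\Pi$ are Lipschitz, and $z_t$ is determined before $\xi_t$ is drawn. So $\mathbb E[N]\le8\eta\sigma^2+\eta\sigma^2+0$. ∎

Since $N$ does not depend on $z$, the test point in (4) may depend on the output.

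**Lemma 5.** *If (4) holds and $\eta T\ge138/m$, then*

$$P(\bar x)+\tfrac12G(\bar x,\bar y)\le P(x_0)+\tfrac1{45}G(x_0,y_0)+\tfrac{23}{15}N.$$

**Proof.** Let $u$ attain the maximum defining $G(\bar x,\bar y)$. We test (4) at

$$x=\tfrac23x_0+\tfrac13u,\qquad y=\arg\max_{y'\in\mathcal Y}f(\bar x,y').$$

Put $D=P(\bar x)-P(x_0)$ and

$$a=\rho\|\bar x-x_0\|^2,\qquad b=\rho\|u-\bar x\|^2,\qquad s=\rho\|x-x_0\|^2=\tfrac\rho9\|u-x_0\|^2.$$

On the left side of (4), $f_k(\bar x,y)=P(\bar x)+a$. Weak convexity and the choice of $u$ give

$$\begin{aligned}
f_k(x,\bar y)=f(x,\bar y)+s&\le\tfrac23f(x_0,\bar y)+\tfrac13f(u,\bar y)+2s\\
&\le\tfrac23P(x_0)+\tfrac13\big(P(\bar x)-G(\bar x,\bar y)-b\big)+2s.
\end{aligned}$$

For the right side, use strong concavity and then take $\bar x$ as a candidate in the maximum defining $G(x_0,y_0)$:

$$\tfrac{\mu_y}2\|y-y_0\|^2\le P(\bar x)-f(\bar x,y_0)\le D+G(x_0,y_0)+a.$$

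Since $\frac1{\eta T}\le\frac1{69}\cdot\frac m2$, inequality (4) now yields

$$\tfrac23D+\tfrac13G(\bar x,\bar y)+a+\tfrac b3-2s\le\tfrac1{69}\left(\tfrac s2+D+G(x_0,y_0)+a\right)+N.$$

Multiplying by 69 and rearranging,

$$45D+23G(\bar x,\bar y)+(68a+23b-138.5s)\le G(x_0,y_0)+69N.$$

Young's inequality gives $9s\le4a+\frac43b$. Hence $153s\le68a+23b$, and the term in parentheses is non-negative. Drop it, divide by 45, and use $G\ge0$. ∎

## Appendix B. Proof of Theorem 1

The PL condition enters only through the following lemma.

**Lemma 6.** *For all $(x,y)\in\mathcal Z$, we have $G(x,y)\ge\frac\mu{\hat L}(P(x)-P(x_*))$.*

**Proof.** Take $u=x-\nabla P(x)/\hat L$ in (1). Using $f(u,y)\le P(u)$, then smoothness, then the PL condition,

$$G(x,y)\ge P(x)-P(u)-\rho\|u-x\|^2\ge\frac{\|\nabla P(x)\|^2}{2\hat L}\ge\frac\mu{\hat L}\big(P(x)-P(x_*)\big).\qquad∎$$

**Proof of Theorem 1.** Write $\Delta_k=\delta_k+wG_k$, where $\delta_k=P(x_0^k)-P(x_*)$, $G_k=G(x_0^k,y_0^k)$ and $w=\frac{8\hat L}{53c}$. Since $\mu\le L$, we have $\frac{248}{53}\hat L\le c\le c+2\mu\le\frac{354}{53}\hat L$. Consequently

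$$\tfrac1{45}\le w\le\tfrac1{31},\qquad\tfrac{2\mu}c\le\tfrac{2\hat L}c\le\tfrac37,\qquad28\le\tfrac{208\hat L}{c+2\mu}\le45.\tag{5}$$

*Contraction.* We have $e^q\le\frac1{1-q}=1+\frac{2\mu}c$, and Lemma 6 gives $\frac{2\mu}c\delta_{k+1}\le\frac37G_{k+1}$. Therefore

$$e^q\Delta_{k+1}\le\delta_{k+1}+\left(\tfrac37+\tfrac{10}7\cdot\tfrac1{31}\right)G_{k+1}\le\delta_{k+1}+\tfrac12G_{k+1}\le\Delta_k+\tfrac{23}{15}N_k.\tag{6}$$

Here $N_k$ is the variable of Lemma 4 for stage $k$. The last step uses $w\ge\frac1{45}$ and Lemma 5, which applies because $\eta_kT_k\ge212/m$.

Multiply (6) by $e^{q(k-1)}$, sum over $k$, and take expectations. As $e^{q(k-1)}\mathbb E[N_k]\le9\eta_0\sigma^2$, we obtain

$$e^{qK}\,\mathbb E[\Delta_{K+1}]\le\Delta_1+14K\eta_0\sigma^2.$$

We have $G_1\le\epsilon_0$, and $\delta_1\le\epsilon_0$ because $\inf_uf(u,\bar y_0)\le P(x_*)$. So $\Delta_1\le2\epsilon_0$, which proves (2). For $K$ as in (3), the last bound in (5) makes each term of (2) at most $\epsilon/2$.

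*Complexity.* By (3) and (5),

$$e^{qK}\le\frac e\epsilon\max\{4\epsilon_0,\ 45K\eta_0\sigma^2\}.$$

Taking logarithms and using $\log K\le\log(1/q)+qK/2$ shows that $K=\widetilde O(1/q)$. Stage $k$ makes $T_k+1$ oracle calls. Since $\eta_0m\le1$, the total is

$$\sum_{k=1}^K(T_k+1)\le\frac{214}{\eta_0m}\cdot\frac{e^{qK}}q=\widetilde O\left(\max\left\{\frac{\epsilon_0}{\eta_0mq\epsilon},\ \frac{\sigma^2}{mq^2\epsilon}\right\}\right).\tag{7}$$

Substituting $1/\eta_0=O(\ell)$ and $1/q=O((L+\rho)/\mu)$ finishes the proof. ∎

## Appendix C. Proof of Theorem 2 and Corollary 3

Both results follow by replacing the gradient step of Lemma 6 with a proximal step.

**Lemma 7.** *Let $h:\mathbb R^d\to\mathbb R$ be differentiable, $\rho$-weakly convex and $\nu$-PL. Fix $x$ and let $g=\max_u\{h(x)-h(u)-\rho\|u-x\|^2\}$. Then $h(x)-\inf h\le(3+4\rho/\nu)g$.*

**Proof.** The maximized function is $\rho$-strongly concave and vanishes at $x$. Its maximizer $u$ thus satisfies $\frac\rho2\|u-x\|^2\le g$ and $\nabla h(u)=2\rho(x-u)$. By the PL condition at $u$,

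$$\begin{aligned}
h(x)-\inf h&=g+\rho\|u-x\|^2+h(u)-\inf h\\
&\le g+\left(\rho+\frac{2\rho^2}\nu\right)\|u-x\|^2\le\left(3+\frac{4\rho}\nu\right)g.\qquad∎
\end{aligned}$$

**Proof of Theorem 2.** As a maximum of $\rho$-weakly convex functions, $P$ is $\rho$-weakly convex. For $h=P$ we have $g\le G(x,y)$, so Lemma 7 gives $\delta_{k+1}\le(3+4\rho/\mu)G_{k+1}$.

Now $e^q\le\frac1{1-q}=1+r$ with $r=\frac\mu{9\mu+10\rho}\le\frac37$, and

$$r\delta_{k+1}\le\frac{3\mu+4\rho}{9\mu+10\rho}G_{k+1}\le\tfrac37G_{k+1}.$$

Hence (6) holds, and (2) follows as before. Take $K=\lceil q^{-1}\log(\max\{4\epsilon_0,28K\eta_0\sigma^2\}/\epsilon)\rceil$. Then (2) is at most $\epsilon$, and (7) holds with $1/q=10(\mu+\rho)/\mu$. ∎

**Proof of Corollary 3.** Apply Lemma 7 to $h=f(\cdot,y)$. Since $G(x,y)=P(x)-f(x,y)+g$ and $P(x)\ge f(x,y)$,

$$\mathrm{Gap}(x,y)=P(x)-f(x,y)+h(x)-\inf h\le(3+4\rho/\mu_x)\,G(x,y).$$

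Finally, $G(\bar x_K,\bar y_K)\le45\Delta_{K+1}$ by (5). ∎

## Appendix D. Justification of the Step Size Condition

This appendix is not used in the proofs above. It shows that $\hat\ell$ cannot be replaced by $\ell$ in Theorem 1.

**Proposition 8.** *Let $f(x,y)=\frac12x^2-\frac{\mu_y}2y^2$ on $\mathbb R\times\mathbb R$ with $\mu_y\le1$, and use exact gradients. Assumptions 1–4 hold with $\ell=L=\mu=\rho=1$ and any fixed $\sigma>0$. Start from $(1,0)$, so that $\epsilon_0=\frac12$, and fix $\epsilon\in(0,2)$. Run the schedule of Theorem 1 with $\eta_0=1/(2\sqrt2\,\ell)$ and $K$ as in (3). Then $\Delta_{K+1}\to\infty$ as $\mu_y\to0$.*

**Proof.** Neither $K$ nor the $\eta_k$ depend on $\mu_y$, while every $T_k\to\infty$. The $y$-iterates stay at zero. In stage $k$, put $\lambda=3\eta_k$. The updates give $x_t=\frac13(2+r_t)x_0^k$, where

$$r_0=1,\qquad r_1=1-\lambda,\qquad r_{t+1}=(1-2\lambda)r_t+\lambda r_{t-1}.$$

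The characteristic polynomial $p(r)=r^2-(1-2\lambda)r-\lambda$ has $p(0)=-\lambda$, $p(1)=\lambda$ and $p(-1)=2-3\lambda$. So one root lies in $(0,1)$. The other is negative, and lies below $-1$ exactly when $\lambda>\frac23$. Both roots contribute to $r_t$, since $p(r_1/r_0)=-\lambda^2\ne0$.

The stage multiplies $x_0^k$ by $\frac13\big(2+\frac1{T_k}\sum_tr_t\big)$. As $T_k\to\infty$, this factor tends to $\frac23$ if $\lambda\le\frac23$, and its absolute value tends to infinity otherwise. The first stage has $\lambda=3/(2\sqrt2)>\frac23$. Hence $\Delta_{K+1}\ge\frac12\bar x_K^2\to\infty$. ∎
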